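\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathfrak N}
\newcommand{\ee}{\mathbf e}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\Var}{\operatorname{Var}}

\title{Change Point Localization in Regression Settings Is\\ Statistically and Computationally Equivalent to Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
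When a few coefficients of a high-dimensional regression change, the others are a nuisance, and one may hope to cancel them without learning them. We prove that this is impossible for Gaussian designs. Any procedure that locates a change of size $\kappa$ among $n$ observations to within $r$ can be converted, as a black box, into a predictor of the response with squared error $O((r+1)\kappa^2)$. The conversion uses $n+O(r+\log\Lambda)$ change-free observations, where $\Lambda$ bounds the ratio of response variance to noise variance. It needs no structure on the coefficients and no knowledge of the design covariance, and it runs in time polynomial in the data size and $\Lambda$. If the covariance is known, it recovers the whole coefficient vector to the same accuracy. Conversely, a variance projection of the residuals of any predictor with error $\tau$ locates changes at the rate $1+\tau^2/\kappa^2$, under a signal-to-noise condition. In that regime, for every family of coefficients, the minimax localization rate is therefore determined by the minimax prediction error at a comparable sample size. The same holds for polynomial-time procedures. As one consequence, if a standard conjecture on sparse regression holds, there are changes that exhaustive search locates at the rate $O_p(1/n)$ and that no polynomial-time method locates consistently.
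\end{abstract}

\section{Introduction}

In the mean change-point model, the level of the series does not affect how well a change can be located. It cancels from every contrast, and a jump of size $\kappa$ in noise of variance $\sigma^2$ is located to within order $\sigma^2/\kappa^2$ observations \citep{VFLR}. In regression the coefficients are seen only through random covariates, so the part of them that stays fixed does not cancel. This paper determines what that part costs. We work in the setting of \citet{WZLW}.

\begin{model}[Regression with change-points]\label{model}
Let $P_{\beta,\Sigma,\sigma}$ be the law of $\xi=(x,y)\in\R^p\times\R$, where $x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, $y=x^\top\beta+\varepsilon$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$. We observe independent $\xi_t=(x_t,y_t)\sim P_{\beta_t^*,\Sigma,\sigma}$ for $1\le t\le n$. There are integers $0=\eta_0<\eta_1<\dots<\eta_{K+1}=n$ such that $\beta_t^*$ is constant on each $(\eta_{k-1},\eta_k]$. The changes are $\delta_k=\beta^*_{\eta_k+1}-\beta^*_{\eta_k}\neq0$.
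\end{model}

\textbf{Notation}: We write $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\|v\|_{(s)}$ for the Euclidean norm of the $s$ entries of $v$ that are largest in absolute value. A point of $\R^{p+1}$ is written $\zeta=(\zeta^x,\zeta^y)$, and $\ee$ is the last basis vector of $\R^{p+1}$. All functions are Borel measurable and all procedures may be randomized. Arithmetic on real numbers has unit cost. The positive constants $c,C$ depend at most on $c_x,C_x$ below, and $C_\gamma$ depends only on $\gamma$.

Most high-dimensional methods assume that every $\beta_t^*$ is sparse and fit it by a form of the Lasso \citep{LSS,LB}. \citet{WZLW} introduced the variance-projected series $u^\top x_ty_t$ and the algorithm VPWBS. Its error is of order $(\NN+1)\log(n)/\kappa^2$, where $\NN=\max_t\|\beta_t^*\|_2^2$. When the segments are long enough for the Lasso to succeed, local refitting removes the factor $\NN$ \citep{RWWWY,XWZY}.

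A second line of work places no sparsity condition on the coefficients. \citet{GW} eliminate them by projecting away from the columns of the design, which requires $n>p$. \citet{CKL} and \citet{CL} scan contrasts of $x_ty_t$. This works for $p\gg n$ and needs no fitted coefficients, but the error bounds are again proportional to the variance of the response. The available lower bounds \citep{RWWWY,CL} do not say for which coefficients this factor is necessary. In particular, they leave open whether some other method could be insensitive to coefficients that cannot be estimated, or cannot be estimated in polynomial time.

We use the following conditions, none of which imposes structure on the coefficients themselves.

\begin{assumption}\label{ass}\ \\
\textbf{a.} [Design] The eigenvalues of $\Sigma$ lie in $[c_x,C_x]$.\\
\textbf{b.} [Sparse changes] Each $\delta_k$ has at most $s$ nonzero entries.\\
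\textbf{c.} [Range] There are known $\sigma_0>0$ and $\Lambda\ge2$ such that the pre-change law satisfies $\sigma\ge\sigma_0$ and $\Var(y)\le\Lambda\sigma_0^2$.
\end{assumption}

\textbf{Key quantities}: Let $\kappa_k=\|\delta_k\|_\Sigma$, $\kappa=\min_k\kappa_k$ and $\Delta=\min_k(\eta_k-\eta_{k-1})$. The error of a predictor $h:\R^p\to\R$ under a law $P$ is
\[
\err_P(h)=\min\{\tau:\ P(|y-h(x)|\le\tau)\ge0.99\}.
\]
For a linear predictor $h(x)=x^\top\widehat\beta$, its square is a constant multiple of $\sigma^2+\|\widehat\beta-\beta\|_\Sigma^2$. For an arbitrary family $\mathcal P$ of laws $P_{\beta,\Sigma,\sigma}$ we compare two numbers.
\begin{itemize}
\item The \emph{prediction error} $\tau_N$ is the infimum of those $\tau$ for which some learner, given $N$ independent observations from any $P\in\mathcal P$, returns $h$ with $\err_P(h)\le\tau$ with probability at least $3/4$.
\item The \emph{localization error} $r_n$ is the least integer $r\ge0$ for which some estimator has $|\widehat\eta-\eta|\le r$ with probability at least $0.9$ in every instance of the following kind. There is one change, at $\eta\in[n/4,3n/4]$, the pre-change law lies in $\mathcal P$, and the change is $s$-sparse with size at least $\kappa$.
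\end{itemize}

\textbf{Our contributions}: Our main result, Theorem~\ref{thm:red}, turns any change-point procedure into a predictor, losing only a constant factor in accuracy. Theorem~\ref{thm:rvp} goes in the opposite direction and allows multiple change-points. Together they give, for every family $\mathcal P$,
\begin{equation}\label{eq:main}
c\min\Big\{n,\ \frac{\tau_{2n}^2}{\kappa^2}\Big\}\ \le\ 1+r_n\ \le\ C\Big(1+\frac{\tau^2_{\lfloor n/100\rfloor}}{\kappa^2}\Big),
\end{equation}
where the upper bound requires a signal-to-noise ratio (SNR) condition. The factor $\NN+1$ of VPWBS is thus the squared error of the predictor $h=0$, and it can be reduced only as far as that predictor can be improved. Both conversions are efficient, so this also holds among polynomial-time procedures. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
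\begin{tabular}{l|l|l}
Method & Coefficients & Factor multiplying $\kappa^{-2}$\\ \hline
VPWBS \citep{WZLW} & sparse and estimable & $\NN+1$\\
Local refitting \citep{XWZY} & sparse and estimable & noise variance\\
Covariance scanning \citep{CL} & arbitrary & response variance\\
This paper & any family $\mathcal P$ & $\tau^2$, with a matching lower bound
\end{tabular}
\caption{Dependence of the localization error on the coefficients. Logarithmic and dimensional factors are omitted.}\label{tab}
\end{table}

Several ideas come from elsewhere. The quantity $\sigma^2+\|\widehat\beta-\beta\|_\Sigma^2$ is known to be the effective noise level of debiased estimators \citep{BZ}, and of Bayesian regression with independent coefficients in proportional asymptotics \citep{RP}. \citet{BKW} prove, for several functionals, that first-order corrections are optimal if nothing is known about the nuisance beyond the error of a pilot estimate. Our lower bound lets the procedure exploit any structure that $\mathcal P$ has. Its proof follows the pattern of search-to-decision reductions in cryptography \citep{GL,Regev} and of self-correction for linear functions \citep{BLR}. The new ingredients are the isolation of the change in one synthetic observation and the maximal inequality behind Theorem~\ref{thm:rs}.

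Section~\ref{sec:frame} presents these two ingredients. Section~\ref{sec:main} states the equivalence, and Section~\ref{sec:cons} derives explicit rates and the computational gap. Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendix.

\section{A General Framework and Response Scanning}\label{sec:frame}

\subsection{The variance-projected observation}\label{sec:vp}

Fix $\delta\ne0$ and a set $J\subset\{1,\dots,n\}$ of size $m\ge1$. Let $\Xi$ be the $n\times(p+1)$ matrix whose rows are independent draws $\xi_t$ from $P$. Let $\Xi^+$ be obtained by adding $x_t^\top\delta$ to $y_t$ for each $t\in J$. The advantage of a test $\psi$ with values in $[0,1]$ is
\[
\Adv_P(\psi)=\E\psi(\Xi^+)-\E\psi(\Xi).
\]
An estimator that locates a change to within $r$ gives a test with large advantage for $m=2r+1$, because it can tell apart two locations at that distance.

Put $w_t=x_t^\top\delta$, and define
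\begin{equation}\label{eq:aq}
a=\Big(\sum_{t\in J}w_t^2\Big)^{1/2},\qquad q_t=\frac{w_t}{a}\,\mathbf 1\{t\in J\},\qquad\text{so that}\qquad \Xi^+=\Xi+a\,q\,\ee^\top .
\end{equation}
The two matrices differ only in the single linear combination of rows $\Xi^\top q$. Its response is $a^{-1}\sum_{t\in J}\delta^\top x_ty_t$, the normalized sum of the variance-projected series of \citet{WZLW}, and the change moves this response by $a\approx\sqrt m\,\|\delta\|_\Sigma$.

Given the $w_t$, this combination is a Gaussian observation that is independent of the rest of the data. We can therefore freeze the rest and substitute observations of our own. The test then becomes a function $f$ of one observation $\zeta$, with a Gaussian law $Q$, such that
\begin{equation}\label{eq:G}
G:=\E_{\zeta\sim Q}\big[f(\zeta+b\ee)-f(\zeta)\big]
\end{equation}
is bounded away from zero for some $b$ of order $a$. Such a function notices when a response is off by $b$. It remains to use it to find the response.

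\subsection{Response Scanning (RS)}

Let $g(\zeta)=f(\zeta+b\ee)-f(\zeta)$. A first attempt is to predict $\zeta^y$ by a value $t$ at which $g(\zeta^x,t)$ is large. This fails, because \eqref{eq:G} says nothing about $f$ far from the regression hyperplane.

\textbf{An illustrative example}: Take $\sigma\ll b$ and $f(x,y)=\mathbf 1\{\cos(\pi(y-x^\top\beta)/b)<0\}$. Then $G$ is nearly $1$, but $g(\zeta^x,t)=1$ for half of all $t$. Now mix the candidate $(\zeta^x,t)$ with a labeled draw $\zeta'$ from $Q$, forming $\theta(\zeta^x,t)+\sqrt{1-\theta^2}\,\zeta'$. If $t$ is correct, the mixture has law $Q$ for every $\theta$. If $t$ is wrong by $v$, the mixture is wrong by $\theta v$. For random $\theta$ and $|v|\gg b$ this error sweeps through many periods, and $g$ averages to nearly zero.

The same device works for every $f$.

\begin{alg}[Response Scanning]\label{alg:rs}\ \\
\textbf{Input:} a function $f$, a shift $b>0$, a covariate $\zeta^x$, labeled points $\zeta_1,\dots,\zeta_d$, and $\gamma,\epsilon\in(0,1)$. Here
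\[
\theta_0=\frac{\gamma\sqrt\epsilon}{16},\qquad
\mathcal T=\big\{j\sigma_0:\ j\in\mathbb Z,\ |j|\le\lceil2\sqrt{\Lambda/\epsilon}\,\rceil\big\},\qquad
d=\Big\lceil\frac{50}{\gamma^2}\log\frac{8|\mathcal T|}{\epsilon}\Big\rceil .
\]
\begin{enumerate}
\item Draw $\theta_1,\dots,\theta_d$ independently from the density $\omega(\theta)=4\theta_0^{-2}\min\{\theta,\theta_0-\theta\}_+$.
\item For $t\in\mathcal T$ compute $\widehat S(t)=d^{-1}\sum_{j=1}^d g\big(\theta_j(\zeta^x,t)+(1-\theta_j^2)^{1/2}\zeta_j\big)$.
\end{enumerate}
\textbf{Output:} a maximizer $\widehat t$ of $\widehat S$.
\end{alg}

\begin{theorem}\label{thm:rs}
Let $Q$ be a centered, possibly degenerate, Gaussian law on $\R^{p+1}$ with $\Var(\zeta^y\mid\zeta^x)\ge\sigma_0^2$ and $\Var(\zeta^y)\le\Lambda\sigma_0^2$. Let $f:\R^{p+1}\to[0,1]$ satisfy $G\ge\gamma$ in \eqref{eq:G}. If $\zeta,\zeta_1,\dots,\zeta_d$ are independent with law $Q$, then for an absolute constant $C$,
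\[
\Prob\big(|\widehat t-\zeta^y|\ge Cb\,\gamma^{-2}\epsilon^{-3/2}\big)\le\epsilon .
\]
\end{theorem}

The accuracy depends on neither the dimension nor the number of candidates. The latter affects only $d$, which is logarithmic in $\Lambda$.

\section{The Equivalence of Localization and Prediction}\label{sec:main}

To carry out the substitution of Section~\ref{sec:vp} without knowing $\beta$, $\Sigma$ or $\sigma$, we build every point as a linear combination of real observations. For two observations with $w=x^\top\delta$ and $w'=x'^\top\delta$, define
\[
\mathsf C(\xi,\xi')=\frac{w'\xi-w\xi'}{\sqrt{w^2+w'^2}} .
\]
Its law is that of $\xi$ conditioned on $x^\top\delta=0$, and this law plays the role of $Q$.

\begin{alg}[From a test to a predictor]\label{alg:red}\ \\
\textbf{Input:} $\psi$, $J$, $\delta$, $\gamma$, and independent observations from $P$. Each step uses new observations.
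\begin{enumerate}
\item Form $\Xi$ from $n$ observations, and compute $a$ and $q$ by \eqref{eq:aq}.
\item Take $m'=\lceil2m/\gamma\rceil+2$ observations $\xi_i'$, and let $w'=(x_i'^\top\delta)_{i\le m'}$. If $\|w'\|_2^2<2a^2$, output $h=0$. Otherwise choose $\ell\in\R^{m'}$, as a function of $(a,w')$, with $\ell^\top w'=a$ and $\|\ell\|_2^2=1/2$. Put $\nu=\sum_i\ell_i\xi_i'$.
\item Draw and fix the internal randomness of $\psi$. Set $b=\sqrt2\,a$ and
\[
f(\zeta)=\psi\Big((I-qq^\top)\Xi+q\,(\nu+\zeta/\sqrt2)^\top\Big).
\]
\item Set $\epsilon=\gamma/200$. Obtain $\zeta_1,\dots,\zeta_d$ by applying $\mathsf C$ to $d$ pairs of observations. Draw and fix the $\theta_j$. Keep one more observation $\xi_0=(x_0,y_0)$, and let $w_0=x_0^\top\delta$.
\end{enumerate}
\textbf{Output:} the following function $h$. Given $x$, let $w=x^\top\delta$ and run RS at $\zeta^x=(w_0x-wx_0)/\sqrt{w^2+w_0^2}$. Return $h(x)=\big(\widehat t\,\sqrt{w^2+w_0^2}+wy_0\big)/w_0$.
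\end{alg}

\begin{theorem}\label{thm:red}
Let $\gamma\in(0,1/4)$. Algorithm~\ref{alg:red} uses at most $n+C_\gamma(m+\log\Lambda)$ observations. Each evaluation of $h$ makes at most $C_\gamma\sqrt\Lambda\log\Lambda$ calls to $\psi$, with $O(np)$ further operations per call. For every test $\psi$ and every $P=P_{\beta,\Sigma,\sigma}$ satisfying Assumption~\ref{ass}\textbf{c},
\[
\Prob\big(\err_P(h)\le C_\gamma\sqrt m\,\|\delta\|_\Sigma\big)\ \ge\ \Adv_P(\psi)-4\gamma .
\]
\end{theorem}

The guarantee holds for each $P$ separately. The test may be tailored to $\delta$, $\Sigma$, $\sigma$ and any prior information about $\beta$.

\begin{corollary}\label{cor:loc}
Let the pre-change law $P$ satisfy Assumption~\ref{ass}\textbf{c}, and let there be one change $\delta$. Suppose an estimator has $|\widehat\eta-\eta|\le r$ with probability at least $1-\alpha$ at each of two given locations $\eta=\eta^\circ$ and $\eta=\eta^\circ+2r+1$. Then Algorithm~\ref{alg:red}, with $n+C_\gamma(r+\log\Lambda)$ observations from $P$, produces a predictor with
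\[
\err_P(h)^2\le C_\gamma(r+1)\|\delta\|_\Sigma^2
\]
with probability at least $1-2\alpha-4\gamma$. Suppose also that $Cp$ unlabeled covariates are available, as they are by simulation when $\Sigma$ is known. Then one $\ell_1$ regression produces $\widehat\beta$ with
\[
\sigma^2+\|\widehat\beta-\beta\|_\Sigma^2\le C_\gamma(r+1)\|\delta\|_\Sigma^2
\]
with probability at least $0.95-2\alpha-4\gamma$.
\end{corollary}

Thus a procedure that only has to locate a known change in one known coordinate already contains an estimator of all $p$ coefficients.

For the converse, we apply variance projection to the residuals of an arbitrary predictor. We clip the residuals with Huber's function $\varphi(v)=\max\{-2,\min\{v,2\}\}$, because the predictor may be nonlinear and may occasionally be far off.

\begin{alg}[Residual Variance Projection, RVP]\label{alg:rvp}\ \\
\textbf{Input:} the data, a learner $\mathcal L$ that uses $N$ observations, and $\tau$, $s$, $\lambda$.\\
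Let $I_i=((i-1)N,iN]$ for $1\le i\le B=\lfloor n/N\rfloor$. Start with $i_0=1$, and repeat the following phase while $i_0<B$.
\begin{enumerate}
\item Obtain $h$ by running $\mathcal L$ on $I_{i_0}$. Put $z_t=x_t\,\varphi\big((y_t-h(x_t))/\tau\big)$, and let $\bar z_i$ be the average of $z_t$ over $I_i$.
\item Find the first $i\in[i_0+2,B-1]$ with $\|\bar z_i-\bar z_{i_0+1}\|_{(s)}>\lambda$. Stop if there is none.
\item Let $u$ be an $s$-sparse unit vector maximizing $u^\top(\bar z_{i+1}-\bar z_{i_0+1})$. Put $\widehat\mu=u^\top(\bar z_{i+1}+\bar z_{i_0+1})/2$.
\item Record a minimizer of $\sum_{(i-2)N<t\le l}(u^\top z_t-\widehat\mu)$ over $l\in[(i-2)N,iN]$. Set $i_0=i+2$.
\end{enumerate}
\textbf{Output:} the recorded points $\widehat\eta_1,\dots,\widehat\eta_{\widehat K}$.
\end{alg}

\begin{theorem}\label{thm:rvp}
Suppose Assumptions~\ref{ass}\textbf{a} and \ref{ass}\textbf{b} hold. Suppose that for the law $P$ of each segment, with probability at least $1-\alpha$, the learner $\mathcal L$ returns $h$ with $P(|y-h(x)|\le\tau)\ge1/2$. Let
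\begin{equation}\label{eq:snr}
\Delta\ge6N,\qquad N\min\{1,\kappa^2/\tau^2\}\ge C_{snr}\,s\log(pn),\qquad\lambda=C_\lambda\sqrt{s\log(pn)/N},
\end{equation}
where $C_\lambda$ is a large constant and $C_{snr}$ is large relative to $C_\lambda$. Then for every $z\ge1$,
\[
\Prob\Big(\widehat K=K,\ \ |\widehat\eta_k-\eta_k|\le Cz\Big(1+\frac{\tau^2}{\kappa_k^2}\Big)\text{ for all }k\Big)\ge1-(K+1)\alpha-n^{-1}-4Ke^{-z}.
\]
The bound on $\widehat\eta_1$ alone holds with probability at least $1-\alpha-n^{-1}-4e^{-z}$, and needs the condition on $\mathcal L$ only for the first segment.
\end{theorem}

\textbf{Discussion on cost and tuning}: RVP makes at most $\widehat K+1$ calls to the learner, $O(n)$ evaluations of the predictors and $O(np)$ other operations. It does not use $\Sigma$ or $\sigma$, and it needs no upper bound on the $\kappa_k$. Taking $h=0$ and $z$ of order $\log n$ gives the rate $(\sigma^2+\NN)\log(n)/\kappa_k^2$ of VPWBS.

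\begin{corollary}\label{cor:minimax}
Let $\mathcal P$ be any family satisfying Assumptions~\ref{ass}\textbf{a} and \ref{ass}\textbf{c}, and let $n\ge C\log\Lambda$. Then the lower bound in \eqref{eq:main} holds. The upper bound holds whenever $n\min\{1,\kappa^2/\tau_{\lfloor n/100\rfloor}^2\}\ge Cs\log(pn)$.
\end{corollary}

The proof uses only Algorithms~\ref{alg:red} and \ref{alg:rvp} and a validation step. When $\Lambda$ is polynomial in $pn$, it therefore converts polynomial-time procedures into polynomial-time procedures in both directions. The dependence of Theorem~\ref{thm:rvp} on the confidence level is also necessary, for every family.

\begin{proposition}\label{prop:conf}
Let all laws in $\mathcal P$ share the same $\Sigma$ and $\sigma=\sigma_0$, and satisfy Assumption~\ref{ass}\textbf{c}. Suppose one estimator satisfies the hypothesis of Corollary~\ref{cor:loc} for every $P\in\mathcal P$, with $0<\alpha\le c/\Lambda$. Then, with $N=n+\lceil C(r+1)\rceil$,
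\[
r+1\ge c\,\tau_N^2\log(1/\alpha)/\|\delta\|_\Sigma^2 .
\]
\end{proposition}

\begin{remark}\label{rem:sub}
The Gaussian design in Corollary~\ref{cor:loc} cannot be replaced by an arbitrary sub-Gaussian one. Let $x_t$ be uniform on $\{\pm1\}^p$, let $\beta\in\{0,2\pi\}^p$ and $\sigma=1$, and let the first coefficient increase by $\kappa\le1$. The bounded series $x_{t,1}\sin(y_t)$ has mean $0$ before the change and $e^{-1/2}\sin\kappa$ after it. The change can therefore be located to within $O(\kappa^{-2})$ for any $p$. Yet by Fano's inequality, the squared error of estimating $\beta$ is of order $p$ whenever $n\le cp/\log p$.
\end{remark}

\section{Consequences}\label{sec:cons}

\subsection{Explicit rates}

By Corollary~\ref{cor:minimax}, a localization rate can be computed from a regression problem with no change-point. We give two examples. The second is a bounded version of the ultra-high-dimensional phenomenon of \citet{V}.

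\begin{proposition}\label{prop:ex}
Let $\Sigma=I$, $\sigma=1$ and $p\ge C$.

\textbf{a.} For the family $\|\beta\|_2^2\le\NN$, the quantity $\tau_N^2$ is of order $1+\NN$ if $N\le p/2$, and of order $1$ if $N\ge2p+2$.

\textbf{b.} For the family $\|\beta\|_2^2\le\NN$, $\|\beta\|_0\le s_0$, with $1\le s_0\le p/4$, put $L=s_0\log(ep/s_0)$. If $N\ge4s_0$, then
\[
c\min\{1+\NN,\ e^{cL/N}\}\le\tau_N^2\le C\min\{1+\NN,\ e^{CL/N}\}.
\]
\end{proposition}

Part \textbf{a} shows that the response variance in the bounds for covariance scanning cannot be removed when $n\le p/4$. Part \textbf{b} describes sparse coefficients below the sample size that the Lasso requires. The localization error is inflated by a factor $\exp\{\Theta(L/n)\}$, until this factor reaches the value $1+\NN$ that appears in VPWBS.

\subsection{A gap between statistical and computational efficiency}

\begin{corollary}\label{cor:gap}
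Fix $\phi\in(0,1)$ and let $s_0=\lceil p^\phi\rceil$. Let $\Sigma=I$ and $\sigma=1$, and let $\beta$ range over the vectors in $\{0,1\}^p$ with $s_0$ ones. Take $s=1$, $\kappa=1$ and $n=100\lceil12s_0/\phi\rceil$. The following hold for all large $p$.

\textbf{a.} $r_n\le C$.

\textbf{b.} For every $\epsilon_0>0$ there is $c_0=c_0(\epsilon_0,\phi)>0$ with this property. Any polynomial-time estimator that locates the change to within $c_0n$ with probability $0.9$, in all instances, yields a polynomial-time estimator of $\beta$. The latter uses $2n=O(s_0)$ observations and has $\|\widehat\beta-\beta\|_2^2\le\epsilon_0\|\beta\|_2^2$ with probability at least $0.7$, for every $\beta$.
\end{corollary}

Known polynomial-time estimators for this problem need order $s_0\log p$ observations. Approximate recovery from $o(s_0\log p)$ observations is conjectured to be hard. The evidence includes an overlap gap property \citep{GZ} and, for $\phi<1/2$, low-degree lower bounds for the associated detection problem \citep{BEHSWZ}. Corollary~\ref{cor:gap} itself is unconditional. If the conjecture holds, the normalized error $|\widehat\eta-\eta|/n$ can be made of order $1/n$, while no polynomial-time estimator makes it tend to zero.

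\subsection{Detection and inference}

Theorem~\ref{thm:red} applies to any test, so it also limits other tasks.

\begin{corollary}\label{cor:other}
Let $\mathcal P$ satisfy Assumptions~\ref{ass}\textbf{a} and \ref{ass}\textbf{c}, let $n\ge\max\{2,\log\Lambda\}$, and put $\tau=\tau_{\lceil Cn\rceil}$. Each hypothesis below is required for all $P\in\mathcal P$.

\textbf{a.} If a test distinguishes no change from a given change $\delta$ at $\lfloor n/2\rfloor$, with both error probabilities at most $0.1$, then $n\|\delta\|_2^2\ge c\tau^2$.

\textbf{b.} If an estimator has $\E\|\widehat\delta-\delta\|_2^2\le\kappa^2/10$ for every change $\delta\in\{\pm\kappa/\sqrt s\}^s\times\{0\}^{p-s}$ at $\lfloor n/2\rfloor$, then $n\kappa^2\ge cs\tau^2$.

\textbf{c.} Suppose the first coefficient is $0$ throughout $\mathcal P$. If an estimator of it from $n$ change-free observations has error at most $\varrho$ with probability $0.9$, both under $P$ and after that coefficient is set to $3\varrho$, then $\varrho\ge c\tau/\sqrt n$.
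\end{corollary}

By part \textbf{b}, the requirement on $N\kappa^2/\tau^2$ in \eqref{eq:snr} is necessary, up to its logarithm, for estimating the change vector. Part \textbf{c} involves no change-point. It shows that the variance inflation of debiased estimators by the error of the best pilot fit is shared, up to constants, by all estimators over every family.

\section{Discussion}\label{sec:disc}

For Gaussian designs, the cost of the unchanged coefficients in change-point localization is the error of predicting the response. Variance projection enters on both sides. Applied to residuals, it attains the optimal rate. Used to isolate one synthetic observation, it shows that no other procedure does better.

Three questions remain. First, the two sides of \eqref{eq:main} use sample sizes that differ by a constant factor, so a sharp threshold in $\tau_N$ is located only up to that factor. Second, below the SNR condition the direction of the change is itself hard to learn, and we do not determine the rate there for a general family. Third, Remark~\ref{rem:sub} shows that discrete designs can behave differently. We do not know which designs with a smooth density obey the equivalence.

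\appendix

\section{Proofs Related to Theorem~\ref{thm:rs}}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
Write $f_u=f(\cdot+u\ee)$ and $g_u=f_{u+b}-f_u$. For bounded $F$ let
\[
T_\theta F(\zeta)=\E_{\zeta'\sim Q}F\big(\theta\zeta+\sqrt{1-\theta^2}\,\zeta'\big).
\]
Given $\zeta$, the mean of $\widehat S(t)$ is $S(\zeta,t-\zeta^y)$, where
\[
S(\zeta,v)=\int\omega(\theta)\,T_\theta g_{\theta v}(\zeta)\,d\theta .
\]

Choose coordinates on the support of $Q$ that make it standard Gaussian. Let $\Pi_k$ be the orthogonal projection of $L^2(Q)$ onto the span of the Hermite polynomials of degree $k$, and let $K_k$ be its kernel. Mehler's formula \citep[Chapter~4]{J} states that for $0\le\theta<1$ and every $\zeta$ in the support,
\begin{equation}\label{eq:mehler}
T_\theta F(\zeta)=\sum_{k\ge0}\theta^k\,\Pi_kF(\zeta),\qquad\text{and}\qquad\sum_{k\ge0}\theta^kK_k(\zeta,\zeta)<\infty .
\end{equation}
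If $|F|\le1$ then $|\Pi_kF(\zeta)|\le K_k(\zeta,\zeta)^{1/2}$. Hence, for fixed $\zeta$, the first series converges absolutely and uniformly over such $F$ and over $\theta\le1/2$. This justifies the exchanges of sums and integrals below, for all $v$ at once.

\medskip\noindent\textbf{Step 1.} We show that some candidate has a high score. By \eqref{eq:mehler}, $\|T_\theta g_0-G\|_{L^2(Q)}\le\theta$. Thus $S(\zeta,0)$ has mean $G\ge\gamma$ and standard deviation at most $\theta_0$, and
\[
\Prob\big(S(\zeta,0)<7\gamma/8\big)\le64\theta_0^2/\gamma^2=\epsilon/4 .
\]
Also $|\zeta^y|\le2\sigma_0\sqrt{\Lambda/\epsilon}$ with probability at least $1-\epsilon/4$. In that case some $t^*\in\mathcal T$ has $|t^*-\zeta^y|\le\sigma_0$.

Given $\zeta'^x$, the last coordinate of $\sqrt{1-\theta^2}\,\zeta'$ is Gaussian with variance at least $(1-\theta^2)\sigma_0^2$. Shifting it by $\theta v$ changes its law by at most $\theta|v|/(\sigma_0\sqrt{2\pi(1-\theta^2)})$ in total variation. Since $|g|\le1$, we get $|S(\zeta,v)-S(\zeta,0)|\le\theta_0\le\gamma/8$ for $|v|\le\sigma_0$. With probability at least $1-\epsilon/2$, therefore,
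\begin{equation}\label{eq:high}
S(\zeta,t^*-\zeta^y)\ge3\gamma/4 .
\end{equation}

\medskip\noindent\textbf{Step 2.} We prove the maximal inequality
\begin{equation}\label{eq:max}
\E\sup_{|v|\ge R}|S(\zeta,v)|\le\frac{96\,b}{\theta_0R}\qquad\text{for all }R\ge b/\theta_0 .
\end{equation}
Put $\omega_k(\theta)=\theta^k\omega(\theta)$. This function vanishes outside $[0,\theta_0]$. Since $\omega\le2/\theta_0$ and $\omega$ is $4\theta_0^{-2}$-Lipschitz, $\omega_k$ is Lipschitz on $\R$ with constant $(4+2k)\theta_0^{k-2}$. Apply \eqref{eq:mehler}, and substitute $\theta\mapsto\theta-b/v$ in the terms containing $f_{\theta v+b}$. This gives
\[
S(\zeta,v)=\sum_{k\ge0}\int\big[\omega_k(\theta-b/v)-\omega_k(\theta)\big]\,\Pi_kf_{\theta v}(\zeta)\,d\theta .
\]
For $|v|\ge R$ the bracket vanishes unless $|\theta|\le2\theta_0$. Define
\[
H_u(\zeta)=\sum_{k\ge0}(4+2k)\theta_0^k\,|\Pi_kf_u(\zeta)| .
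\]
Since $\|\Pi_kf_u\|_{L^2(Q)}\le1$ and $\theta_0\le1/2$, we have $\E H_u(\zeta)\le12$ for every $u$. Substituting $\theta v=2\theta_0u$, we obtain for $|v|\ge R$
\[
|S(\zeta,v)|\le\frac{b}{\theta_0^2|v|}\int_{-2\theta_0}^{2\theta_0}H_{\theta v}(\zeta)\,d\theta
=\frac{2b}{\theta_0v^2}\int_{-|v|}^{|v|}H_{2\theta_0u}(\zeta)\,du
\le\frac{2b}{\theta_0}\int_\R\frac{H_{2\theta_0u}(\zeta)}{\max\{R,|u|\}^2}\,du .
\]
The last expression does not depend on $v$. Its expectation is at most $(2b/\theta_0)\cdot12\cdot(4/R)$, which proves \eqref{eq:max}.

Take $R=1536\,b/(\gamma\theta_0\epsilon)$, which is an absolute constant times $b\gamma^{-2}\epsilon^{-3/2}$. By Markov's inequality, with probability at least $1-\epsilon/4$,
\begin{equation}\label{eq:low}
S(\zeta,v)\le\gamma/4\qquad\text{for all }|v|\ge R .
\end{equation}

\medskip\noindent\textbf{Step 3.} Given $\zeta$, each $\widehat S(t)$ is an average of $d$ independent variables in $[-1,1]$. By Hoeffding's inequality, all the $\widehat S(t)$ are within $\gamma/5$ of their conditional means, except with probability $2|\mathcal T|e^{-d\gamma^2/50}\le\epsilon/4$. Together with \eqref{eq:high}, this gives $S(\zeta,\widehat t-\zeta^y)\ge3\gamma/4-2\gamma/5>\gamma/4$. Then \eqref{eq:low} forces $|\widehat t-\zeta^y|<R$. The excluded events have total probability at most $\epsilon$.
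\end{proof}

\section{Proofs Related to Theorem~\ref{thm:red}}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
The algorithm uses $n+m'+2d+1$ observations, and each run of RS evaluates $f$ at $2d|\mathcal T|$ points. This gives the stated costs.

\medskip\noindent\textbf{Step 1.} We decompose the observations. For $\xi\sim P$ and $w=x^\top\delta$, write
\[
\xi=w\mu+\xi^\circ,\qquad\mu=\E[w\xi]/\|\delta\|_\Sigma^2 .
\]
By joint normality, $\xi^\circ$ is independent of $w$. Let $Q$ be its law. Its response is its covariate multiplied by $\beta$, plus the original noise $\varepsilon$. The conditional variance of the response is therefore $\sigma^2$, and its variance is at most $\Var(y)$. So $Q$ satisfies the hypotheses of Theorem~\ref{thm:rs}.

Let $\xi_i$ be independent observations, and let the nonzero vector $\ell$ be a function of $w$-values only. Conditionally on all $w$-values,
\begin{equation}\label{eq:lin}
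\sum_i\ell_i\xi_i=\Big(\sum_i\ell_iw_i\Big)\mu+\|\ell\|_2\,\xi^\circ_*\qquad\text{with }\xi_*^\circ\sim Q .
\end{equation}
In particular, $\mathsf C(\xi,\xi')\sim Q$.

\medskip\noindent\textbf{Step 2.} We show that $f$ inherits the advantage of $\psi$. Let $\mathcal A=\{\|w'\|_2^2\ge2a^2\}$. After division by $\|\delta\|_\Sigma^2$, the variables $a^2$ and $\|w'\|_2^2$ are independent $\chi^2_m$ and $\chi^2_{m'}$. Markov's inequality gives
\begin{equation}\label{eq:two}
\Prob(\mathcal A^c)\le\frac{2m}{m'-2}\le\gamma,\qquad\Prob\big(a^2>m\|\delta\|_\Sigma^2/\gamma\big)\le\gamma .
\end{equation}
On $\mathcal A$ a suitable $\ell$ exists: add to $aw'/\|w'\|_2^2$ a vector orthogonal to $w'$ of the right length. By \eqref{eq:lin},
\begin{equation}\label{eq:nu}
\nu=a\mu+\xi_*^\circ/\sqrt2 .
\end{equation}
For the analysis only, define $\nu$ and $f$ on $\mathcal A^c$ by \eqref{eq:nu} with $\xi_*^\circ=(\xi_1')^\circ$. In both cases $\xi_*^\circ$ has law $Q$ and is independent of $\Xi$.

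Write $\Xi=\mathbf w\mu^\top+\Xi^\circ$ with $\mathbf w=(w_1,\dots,w_n)^\top$, and note that $q^\top\mathbf w=a$. For an independent $\zeta\sim Q$,
\[
(I-qq^\top)\Xi+q\Big(\nu+\frac{\zeta}{\sqrt2}\Big)^\top
=\mathbf w\mu^\top+(I-qq^\top)\Xi^\circ+q\Big(\frac{\xi_*^\circ+\zeta}{\sqrt2}\Big)^\top .
\]
Given $\mathbf w$, the vector $(\Xi^\circ)^\top q$ has law $Q$ and is independent of $(I-qq^\top)\Xi^\circ$. The same is true of $(\xi_*^\circ+\zeta)/\sqrt2$. Hence, given $\mathbf w$, the displayed matrix has the law of $\Xi$. Replacing $\zeta$ by $\zeta+b\ee$ adds $aq\ee^\top$, which by \eqref{eq:aq} gives the law of $\Xi^+$.

Let $\mathcal F$ be generated by the randomness in steps 1--3 of the algorithm. The quantity $G$ in \eqref{eq:G} is $\mathcal F$-measurable, and we have shown that $\E G=\Adv_P(\psi)$. Since $G\le1$, it follows that $\Prob(G\ge\gamma)\ge\Adv_P(\psi)-\gamma$. By \eqref{eq:two}, the event
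\[
\mathcal E=\mathcal A\cap\{G\ge\gamma\}\cap\{a^2\le m\|\delta\|_\Sigma^2/\gamma\}\in\mathcal F
\]
has probability at least $\Adv_P(\psi)-3\gamma$.

\medskip\noindent\textbf{Step 3.} Let $\xi=(x,y)\sim P$ be a new observation, and put $\zeta=\mathsf C(\xi,\xi_0)$. Then $\zeta,\zeta_1,\dots,\zeta_d$ are independent draws from $Q$, independent of $\mathcal F$. The predictor runs RS at $\zeta^x$, and
\[
|h(x)-y|=|\widehat t-\zeta^y|\,\sqrt{w^2+w_0^2}\,\big/\,|w_0| .
\]
On $\mathcal E$, Theorem~\ref{thm:rs} gives
\begin{equation}\label{eq:R}
\Prob\big(|\widehat t-\zeta^y|\ge R\mid\mathcal F\big)\le\epsilon
\end{equation}
with $R=C_\gamma\sqrt m\,\|\delta\|_\Sigma$. The direction of $(w,w_0)$ is uniform on the circle, so $|w_0|<\epsilon\sqrt{w^2+w_0^2}$ has probability $(2/\pi)\arcsin\epsilon\le\epsilon$. On $\mathcal E$ we therefore have $\Prob(|h(x)-y|>R/\epsilon\mid\mathcal F)\le2\epsilon$.

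By Markov's inequality over the randomness in step 4 of the algorithm, $\Prob(\err_P(h)>R/\epsilon\mid\mathcal F)\le200\epsilon=\gamma$ on $\mathcal E$. Hence $\err_P(h)\le R/\epsilon$ with probability at least $\Adv_P(\psi)-4\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loc}]
Let $J=(\eta^\circ,\eta^\circ+2r+1]$. Let $\psi$ add $x_t^\top\delta$ to $y_t$ for $t>\eta^\circ+2r+1$, run the estimator, and return $\mathbf 1\{\widehat\eta\le\eta^\circ+r\}$. On input $\Xi^+$ the estimator sees a change at $\eta^\circ$. On input $\Xi$ it sees one at $\eta^\circ+2r+1$. So $\Adv_P(\psi)\ge1-2\alpha$. Apply Theorem~\ref{thm:red}, and then Lemma~\ref{lem:lad} below.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
Use the same $\psi$ in Algorithm~\ref{alg:red} with $\gamma=1/80$, but replace RS by the following rule, which needs no points $\zeta_j$. For each $\beta'$, let $Q_{\beta'}$ be the law in Step~1 above for $P_{\beta',\Sigma,\sigma}$. Let $G(\beta')$ be the value of \eqref{eq:G} under $Q_{\beta'}$. Since $\Sigma$ and $\sigma$ are known, the learner knows this continuous function of $\beta'$. It takes the first $\beta'$ with $G(\beta')\ge1-50\alpha$ in a fixed dense sequence in $\{\|\beta'\|_\Sigma^2\le\Lambda\sigma^2\}$, or $\beta'=0$ if there is none. It then sets $\widehat t=(\zeta^x)^\top\beta'$.

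By Step~2 above, the nonnegative variable $1-G(\beta)$ has mean at most $2\alpha$. So $G(\beta)\ge1-40\alpha$ with probability at least $0.95$. On this event a suitable $\beta'$ exists, and
\[
\E_{Q_\beta}f(\zeta)\le40\alpha,\qquad\E_{Q_{\beta'}}f(\zeta+b\ee)\ge1-50\alpha .
\]
The overlap of these two laws, meaning one minus their total variation distance, is thus at most $90\alpha$.

The two laws have the same covariate distribution. Let $V=(\zeta^x)^\top(\beta'-\beta)\sim\mathcal N(0,\rho^2)$, where $\sigma^2+\rho^2\le5\Lambda\sigma^2$. With $\Phi$ the standard normal distribution function, $2\Phi(-|v|/2)\ge c'e^{-v^2/2}$ for an absolute constant $c'>0$. The overlap therefore equals
\[
\E\,2\Phi\Big(-\frac{|V+b|}{2\sigma}\Big)\ge c'\,\E e^{-(V+b)^2/(2\sigma^2)}\ge\frac{c'}{\sqrt{5\Lambda}}\exp\Big\{-\frac{b^2}{2(\sigma^2+\rho^2)}\Big\}.
\]
For $\alpha\le c/\Lambda$ with $c$ small, this gives $\sigma^2+\rho^2\le b^2/\log(1/\alpha)$.

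Given $\mathcal F$, the difference $\widehat t-\zeta^y$ is $\mathcal N(0,\sigma^2+\rho^2)$. Outside the two events in \eqref{eq:two}, inequality \eqref{eq:R} therefore holds with $R^2=C(r+1)\|\delta\|_\Sigma^2/\log(1/\alpha)$. The rest of Step~3 gives $\err_P(h)\le CR$ with probability at least $0.95-3\gamma>3/4$.
\end{proof}

\subsection{Additional Technical Lemma}

The following is the usual argument for $\ell_1$ decoding \citep{CT,DMT}.

\begin{lemma}\label{lem:lad}
Let $P=P_{\beta,\Sigma,\sigma}$ with $\sigma\ge\sigma_0$, and let $\err_P(h)\le\tau$. Then $\tau\ge2.5\,\sigma$. Let $x_1,\dots,x_M$ be independent $\mathcal N(0,\Sigma)$ vectors, with $M\ge Cp$ for an absolute constant $C$. Let $\widehat\beta$ minimize $\sum_i|h(x_i)-x_i^\top\beta'|$ over $\beta'$, to within $M\sigma_0$. Then $\|\widehat\beta-\beta\|_\Sigma\le14\tau$ with probability at least $0.95$.
\end{lemma}

\begin{proof}
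Among intervals of a given length, the centered one has the largest Gaussian probability. Conditioning on $x$ thus gives $0.99\le P(|y-h(x)|\le\tau)\le\Prob(|\varepsilon|\le\tau)$. Hence $\tau\ge2.5\sigma$, and $|h(x)-x^\top\beta|\le2\tau$ with probability at least $0.98$.

Let $X$ have rows $x_i^\top$, and let $\mathcal O=\{i:|h(x_i)-x_i^\top\beta|>2\tau\}$. For large $C$, with probability at least $0.95$,
\[
|\mathcal O|\le0.03M,\qquad\|Xv\|_2\le1.1\sqrt M\,\|v\|_\Sigma,\qquad\|Xv\|_1\ge0.7M\|v\|_\Sigma\quad\text{for all }v .
\]
The first bound is Hoeffding's inequality, and the second is the standard bound on the norm of a Gaussian matrix. For the third, symmetrization and contraction give $\E\sup_{\|v\|_\Sigma=1}\big|\|Xv\|_1/M-\sqrt{2/\pi}\big|\le4\sqrt{p/M}$.

Put $v=\widehat\beta-\beta$. Comparing the objective at $\widehat\beta$ and at $\beta$ gives
\[
M\sigma_0\ge\sum_{i\notin\mathcal O}\big(|x_i^\top v|-4\tau\big)-\sum_{i\in\mathcal O}|x_i^\top v|
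\ge\|Xv\|_1-2\sqrt{|\mathcal O|}\,\|Xv\|_2-4M\tau .
\]
So $(0.7-2.2\sqrt{0.03})\,\|v\|_\Sigma\le4.4\,\tau$, which proves the claim.
\end{proof}

\section{Proofs Related to Theorem~\ref{thm:rvp}}

\begin{proof}[Proof of Theorem~\ref{thm:rvp}]
Let $j_k=\lfloor\eta_k/N\rfloor+1$, so that $\eta_k+1\in I_{j_k}$ for $k\le K$. Since $\Delta\ge6N$, we have $j_1\ge7$, $j_{k+1}\ge j_k+6$ and $B\ge j_K+5$.

Call phase $k\le K$ successful if it selects $i\in\{j_k,j_k+1\}$ and its estimate satisfies the stated bound. Call phase $K+1$ successful if it stops. If the earlier phases are successful, phase $k$ starts with $I_{i_0}$ and $I_{i_0+1}$ inside segment $k$, and $i_0\le j_k-3$ when $k\le K$. The earlier phases read only blocks before $i_0$, so we may condition on them. It suffices to show that phase $k$ then fails with probability at most $\alpha+n^{-2}+4e^{-z}$, where the last term is absent for $k=K+1$.

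\medskip\noindent\textbf{Step 1.} We bound the signal from below. Condition on $h$, and suppose that $P(|y-h(x)|\le\tau)\ge1/2$ for the law $P$ of segment $k$. This excludes probability at most $\alpha$. For $k\le K$, let $\mu_-$ and $\mu_+$ be the means of $z_t$ in segments $k$ and $k+1$. With $(x,y)\sim P$, $U=(y-h(x))/\tau$ and $w=x^\top\delta_k$,
\[
\delta_k^\top(\mu_+-\mu_-)=\E\big[w\{\varphi(U+w/\tau)-\varphi(U)\}\big].
\]
The integrand is nonnegative because $\varphi$ is nondecreasing. Put $\rho_k=\min\{1,\kappa_k/\tau\}$. The event $\{|U|\le1,\ |w|\ge\kappa_k/4\}$ has probability at least $0.3$. On it the integrand is at least $|w|\min\{1,|w|/\tau\}\ge\kappa_k\rho_k/16$. Since $\delta_k$ is $s$-sparse and $\|\delta_k\|_2\le\kappa_k/\sqrt{c_x}$,
\[
\|\mu_+-\mu_-\|_{(s)}\ge c_1\rho_k,\qquad c_1=\sqrt{c_x}/60 .
\]
By \eqref{eq:snr} we may assume that $\lambda\le c_1\rho_k/8$.

\medskip\noindent\textbf{Step 2.} We show that the right block is selected. For a fixed unit vector $u$ we have $|u^\top z_t|\le2|u^\top x_t|$. So $u^\top(z_t-\E z_t)$ is sub-Gaussian, with a variance proxy $v_0^2$ that depends only on $C_x$. For large $C_\lambda$, a union bound over coordinates and blocks shows that, with probability at least $1-n^{-2}$,
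\begin{equation}\label{eq:conc}
\|\bar z_i-\E\bar z_i\|_{(s)}\le\sqrt s\,\|\bar z_i-\E\bar z_i\|_\infty\le\lambda/2\qquad\text{for all }i>i_0 .
\end{equation}
On this event no block inside segment $k$ crosses the threshold, which settles the case $k=K+1$. For $k\le K$, block $j_k+1$ gives a value of at least $c_1\rho_k-\lambda>\lambda$. Hence $i\in\{j_k,j_k+1\}$, and $\eta_k\in[(i-2)N,iN]$.

\medskip\noindent\textbf{Step 3.} We bound the error. Fix one of the two values of $i$, and define $u$ and $\widehat\mu$ from it, whether or not it is selected. Given $h$, they depend only on blocks $i_0+1$ and $i+1$. As $i-1\ge i_0+2$, they are independent of blocks $i-1$ and $i$. If \eqref{eq:conc} holds for blocks $i_0+1$ and $i+1$, then
\[
u^\top(\mu_+-\mu_-)\ge c_1\rho_k-2\lambda,\qquad\big|\widehat\mu-u^\top(\mu_++\mu_-)/2\big|\le\lambda/2 .
\]
In that case $u^\top z_t-\widehat\mu$ has conditional mean at most $-\mu_*$ for $t\le\eta_k$, and at least $\mu_*$ for $t>\eta_k$, where $\mu_*=c_1\rho_k/4$.

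Move away from $\eta_k$ in either direction. The criterion changes by independent increments $D_1,D_2,\dots$ with means at least $\mu_*$ and variance proxy $v_0^2$. The process
\[
\exp\Big\{-\frac{\mu_*}{v_0^2}\sum_{t\le l}D_t+\frac{l\mu_*^2}{2v_0^2}\Big\}
\]
is a supermartingale in $l$. By the maximal inequality, the probability that $\sum_{t\le l}D_t\le0$ for some $l\ge2v_0^2z/\mu_*^2$ is at most $e^{-z}$. There are two directions and two values of $i$. So, outside a further event of probability $4e^{-z}$, the error is at most $Cz/\rho_k^2\le Cz(1+\tau^2/\kappa_k^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the lower bound we may assume that $1+r_n\le cn$ with $c$ small. Let $\delta$ have first entry $\kappa/\sqrt{c_x}$ and all other entries zero. Then $\kappa\le\|\delta\|_\Sigma\le C\kappa$ throughout $\mathcal P$. Both $\eta^\circ=\lceil n/4\rceil$ and $\eta^\circ+2r_n+1$ lie in $[n/4,3n/4]$. Apply Corollary~\ref{cor:loc} with $\alpha=0.1$ and $\gamma=1/80$. The resulting learner uses at most $2n$ observations and succeeds with probability at least $3/4$ for every $P\in\mathcal P$. Thus $\tau_{2n}^2\le C(1+r_n)\kappa^2$.

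For the upper bound put $\tau=2\tau_{\lfloor n/100\rfloor}$ and $N=\lfloor n/24\rfloor$. Split $N$ observations into four parts, each of size at least $\lfloor n/100\rfloor$. On each of the first three, run a learner that attains error $\tau$ with probability $3/4$. Keep the predictor for which $|y-h(x)|\le\tau$ holds most often on the fourth part. With probability at least $63/64$, one of the three has error at most $\tau$. Since $n$ exceeds a large constant, Hoeffding's inequality shows that the combined learner meets the condition of Theorem~\ref{thm:rvp} with $\alpha=0.02$. The last statement of that theorem, with $z=5$, gives the bound.
\end{proof}

\section{Proofs Related to Section~\ref{sec:cons}}

In this section $X$ is the $N\times p$ design matrix of a change-free sample, and $\varepsilon$ is its noise vector. Least squares over any set containing $\beta$ satisfies
\begin{equation}\label{eq:ls}
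\|X(\widehat\beta-\beta)\|_2\le2\|\varepsilon\|_2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
The predictor $h=0$ gives $\tau_N^2\le C(1+\NN)$. By Lemma~\ref{lem:lad}, $\tau_N\ge2.5$, and for every $\tau>\tau_N$ some estimator has $\|\widehat\beta-\beta\|_2\le14\tau$ with probability at least $0.7$, uniformly over the family. So lower bounds for estimation give lower bounds for $\tau_N$.

\textbf{a.} Let $N\le p/2$, and draw $\beta$ uniformly from the sphere of radius $\sqrt\NN$. For large $p$, its component in the kernel of $X$ has norm at least $\sqrt\NN/2$ with probability at least $0.9$. Reversing the sign of this component preserves the joint law of $(X,\beta)$ and leaves the data unchanged. Any estimator therefore has $\|\widehat\beta-\beta\|_2<\sqrt\NN/2$ with probability at most $0.6$. Hence $\tau_N^2\ge c(1+\NN)$. For $N\ge2p+2$, ordinary least squares has $\E\|\widehat\beta-\beta\|_2^2=p/(N-p-1)\le1$.

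\textbf{b.} There are at least $e^{c_2L}$ binary vectors of weight $s_0$ with pairwise Hamming distances at least $s_0/2$, for an absolute constant $c_2>0$ \citep[Lemma~4.10]{M}. Rescale them to have norm $\rho$, where $1+\rho^2=\min\{1+\NN,e^{c_2L/N}\}$. Their pairwise distances are then at least $\rho/\sqrt2$. Under the uniform prior on them, the mutual information between $\beta$ and the data is at most $(N/2)\log(1+\rho^2)\le c_2L/2$. By Fano's inequality, $\beta$ is identified with probability at most $1/2+\log(2)/(c_2L)<0.7$. This gives the lower bound.

For the upper bound, let $Z$ be an $N\times k$ standard Gaussian matrix with $2\le k\le N$. By \citet[Proposition~A.3]{HMT}, its smallest singular value is at most $t\sqrt N$ with probability at most $\{eNt/(N-k+1)\}^{N-k+1}$. For $k=2s_0\le N/2$ and $t=(2e)^{-1}e^{-(4L+6)/N}$, this is at most $e^{-2L-3}$. There are at most $e^{2L}$ sets of $2s_0$ columns of $X$. Also $\|\varepsilon\|_2^2\le10N$ with probability at least $0.9$. By \eqref{eq:ls}, least squares over $s_0$-sparse vectors has $\|\widehat\beta-\beta\|_2^2\le40/t^2\le Ce^{CL/N}$ with probability at least $0.85$.
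\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
\textbf{a.} Let $N=n/100$, so that $N\ge12s_0\log p/\log s_0$. Let $\widehat\beta$ be the least squares estimator over the family. With probability tending to one, $\|\varepsilon\|_2^2\le2N$, and then $\|X(\widehat\beta-\beta)\|_2^2\le8N$ by \eqref{eq:ls}.

At most $p^{2j}$ members $\beta'$ of the family have $\|\beta'-\beta\|_2^2=2j$. For $119\le j\le s_0$, each of them satisfies
\[
\Prob\big(\|X(\beta'-\beta)\|_2^2\le8N\big)=\Prob(\chi_N^2\le4N/j)\le(4e/j)^{N/2}\le j^{-N/4}\le p^{-3j}.
\]
The last inequality uses $j/\log j\le s_0/\log s_0$. A union bound gives $\|\widehat\beta-\beta\|_2^2\le238$ with probability tending to one. So $\tau_N\le C$, and Corollary~\ref{cor:minimax} applies for large $p$.

\textbf{b.} Apply Corollary~\ref{cor:loc} with $\sigma_0=1$, $\Lambda=1+s_0$, $r=\lfloor c_0n\rfloor$, $\alpha=0.1$ and $\gamma=1/80$. For small $c_0$ and large $p$, it uses at most $2n$ observations and runs in polynomial time. With probability at least $0.7$, its squared error is at most $C(c_0n+1)\le\epsilon_0s_0$.
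\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
In each case we apply Theorem~\ref{thm:red} with $\gamma=1/80$ and $m\le n$, so that an advantage of $0.8$ gives success probability $3/4$. For \textbf{a}, use the given test with $J=(\lfloor n/2\rfloor,n]$. For \textbf{c}, take $J=\{1,\dots,n\}$, let $\delta$ be $3\varrho$ times the first basis vector, and reject when the estimate exceeds $3\varrho/2$.

For \textbf{b}, draw $j$ uniformly from $\{1,\dots,s\}$, and draw $\delta^0$ uniformly from the stated set subject to $\delta^0_j<0$. Let $\psi$ add $x_t^\top\delta^0$ to $y_t$ for $t\in J=(\lfloor n/2\rfloor,n]$, run the estimator, and return $\mathbf 1\{\widehat\delta_j>0\}$. Use this test with the shift equal to $2\kappa/\sqrt s$ times the $j$th basis vector, which reverses the sign of $\delta^0_j$.

Each wrong sign contributes at least $\kappa^2/s$ to the squared error. The average probability of a wrong sign is therefore at most $0.1$, and the advantage averaged over $(j,\delta^0)$ is at least $0.8$ for each $P$. The conclusion of Theorem~\ref{thm:red} is linear in the advantage, so it can be averaged too. This gives $\tau^2\le Cn\kappa^2/s$.
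\end{proof}

\end{document}
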